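\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\B}{\mathcal B}
\newcommand{\inner}[2]{\left\langle{#1},{#2}\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Adaptive LQ Regulator, Path by Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short proofs are given of Hijab's three main results on the adaptive LQ regulator with finitely many minimal regimes. A feedback is adaptively stabilizing exactly when it stabilizes every regime. The certainty equivalence value function is a supersolution of the Bellman equation when one contraction carries all the signal maps to the optimal gains; the converse holds if there are at least two regimes and some signal map is onto. With at least two regimes, this function is a solution exactly when such a contraction exists and is isometric on the span of the signals, and the certainty equivalent control is then the unique minimizer of quadratic cost plus terminal entropy. The isometry condition corrects the original one, which allowed any partial isometry. The proofs solve the closed loop as an ordinary differential equation for each observation path, and then complete a square.
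\end{abstract}

\noindent{\small\textbf{AMS classification:} 93E20, 93E11, 93C40, 49N10}

\section{Introduction}

An adaptive controller steers a system without knowing which model governs it, and learns about the model from noisy observations $y$ as it goes \cite{F,KV}. In the Bayesian form of the problem the model, or regime, is a random variable $\theta$, here with values in $\{1,\dots,N\}$. What has been learned by time $t$ is recorded in the probabilities
\begin{equation}\label{post}
p_j(t)=P(\theta=j\mid y(s),\ s\le t).
\end{equation}
The certainty equivalent control takes a feedback suited to each regime and averages with these weights. One wants to know when it is stabilizing, and when it is optimal.

Hijab \cite{H} treated both questions for linear regimes with an infinite horizon quadratic cost. He showed that the average of a linear signal feedback is stabilizing exactly when that feedback stabilizes each regime. After adding the entropy of $p(\infty)$ to the cost, he gave algebraic conditions for an explicit function $V_{ce}$ to be a supersolution, or a solution, of the Bellman equation. In the second case the averaged feedback is optimal. These are Theorems 6.2, 7.3 and 7.4 of \cite{H}.

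In this paper we give short proofs of all three, for the same class of admissible controls. One hypothesis needs correcting. Theorem 7.4 of \cite{H} asks that the feedback matrix be a partial isometry, and with the usual meaning of that term it is false (\S\ref{explicit}). The matrix must be isometric on the span of the signals. For $N\ge2$ we prove that the corrected condition is necessary and sufficient, without the surjectivity assumption under which necessity is stated in \cite{H}.

The argument rests on three observations. First, the signals are absolutely continuous, so an integration by parts turns the closed loop into an ordinary differential equation for each observation path. Second, an average of the signals is no larger than the largest of them. The states therefore grow at most exponentially whatever the weights do, and the equation cannot blow up. Third, when the feedback reproduces the optimal gains, completing the square shows that the price of not knowing $\theta$ is a mean square filtering error. The drop in entropy is another such error, and the two cancel when the feedback is isometric on the signals.

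These observations replace the splicing and extension of measures in \cite[\S4]{H}, the innovations process and the stochastic equation for $p(t)$ in \cite[\S5]{H}, and the probabilistic non-explosion arguments in \cite[\S\S6--7]{H}. The general verification theorem \cite[Theorem 7.1]{H} is not needed either, and we do not reprove it. What remains of stochastic analysis is one change of measure with bounded drift and one computation with It\^o's formula.

The individual tools are known. The entropy term is due to Hijab \cite{H84,H87}; as described in \cite{H}, the book \cite{H87} works with the regime and the noise as basic variables, as we do in one step of \S\ref{stab}. The integration by parts is Clark's \cite{C}, and it was used in partially observed control by Fleming and Pardoux \cite{FP}. Georgiou and Lindquist \cite{GL} base the separation principle on loops that can be solved path by path, together with completion of squares. Theorem \ref{density} is a likelihood ratio formula of the kind due to Kailath and Zakai \cite{KZ}. The entropy identity, which also drives the stability estimate in \cite{H}, is Duncan's formula \cite{D} as extended to feedback by Kadota, Zakai and Ziv \cite{KZZ}. We derive it from its pointwise form, which appears in Venkat and Weissman \cite[Theorem 6]{VW}. Everything we need from these works is proved below.

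\section{Overview}\label{overview}

We use the setting of \cite{H}. Euclidean and operator norms are written $|\cdot|$, the norm of $L^2[0,\infty)$ is $\|\cdot\|$, and a star marks a transpose. A matrix is \emph{stable} if its eigenvalues have negative real parts.

For $j=1,\dots,N$, let $(A_j,B_j,C_j)$ be a minimal (controllable and observable) triple with inputs in $\R^i$, and let $G_j$ map its state space linearly into $\R^o$. The state dimensions need not agree. Let $K_j$ be the positive definite solution of
\begin{equation}\label{riccati}
C_j^*C_j+A_j^*K_j+K_jA_j=L_j^*L_j,\qquad L_j=B_j^*K_j .
\end{equation}
Let $Z\subset\R^o$ be the sum of the ranges of the $G_j$. The signal is \emph{faithful} if one of the $G_j$ is onto.

The sample space $\Omega$ consists of the pairs $(\theta,y)$, where $\theta\in\{1,\dots,N\}$ and $y:[0,\infty)\to\R^o$ is continuous with $y(0)=0$. Put $\Y_t=\sigma(y(s),s\le t)$ and $\B_t=\sigma(\theta,\Y_t)$, and give $\Omega$ the $\sigma$-algebra generated by all the $\B_t$. A \emph{control} is a $\Y_t$ progressively measurable process $u$ with values in $\R^i$.

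Fix initial states $x=(x_1,\dots,x_N)$ and a probability vector $p=(p_1,\dots,p_N)$. Given a control, let $r(t)=\int_0^t|u|^2\,ds$. As long as $r(t)<\infty$, define $x_j(t)$ and $z_j(t)$ by
\[
\dot x_j(t)=A_jx_j(t)+B_ju(t),\qquad x_j(0)=x_j,\qquad z_j(t)=G_jx_j(t).
\]
These depend only on the observations up to time $t$. The true state and signal are $\xi(t)=x_\theta(t)$ and $z(t)=z_\theta(t)$.

The control is \emph{admissible} at $(x,p)$ if there is a probability measure $P$ on $\Omega$, called its \emph{statistics}, under which $\theta$ has law $p$, almost surely $r(t)<\infty$ for all $t$, and
\[
w(t)=y(t)-\int_0^tz(s)\,ds
\]
is a $\B_t$ Wiener process. No moment condition is imposed. There is at most one such $P$ (\S\ref{likelihoods}), and $E$ denotes its expectation. We identify admissible controls that have the same statistics and agree $dt\times P$ almost everywhere. An admissible control is \emph{stabilizing} if $\xi(t)\to0$ almost surely.

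The probabilities \eqref{post} form a bounded martingale $p(t)$, with limit $p(\infty)$. Let $H(p)=-\sum_jp_j\log p_j$. The two costs and the value function are
\begin{gather*}
J(x,p,u)=\tfrac12E\bigl(\|C_\theta\xi\|^2+\|u\|^2\bigr),\qquad
J_H(x,p,u)=J(x,p,u)+EH(p(\infty)),\\
V(x,p)=\inf\{J_H(x,p,u): u\text{ admissible at }(x,p)\}.
\end{gather*}
A control attaining this infimum is \emph{optimal}.

Let $\hat z(t)=\sum_jp_j(t)z_j(t)$, and let $\tilde z=z-\hat z$ be the filtering error. For a linear map $F:\R^o\to\R^i$, the certainty equivalent feedback is
\begin{equation}\label{feedback}
u=-F\hat z .
\end{equation}
The system is \emph{adaptively stabilizable} with feedback $F$ if, for every $(x,p)$, exactly one stabilizing admissible control satisfies \eqref{feedback}. It is \emph{uniformly stabilizable} with feedback $F$ if every $\bar A_j=A_j-B_jFG_j$ is stable. We show in \S\ref{stab} that \eqref{feedback} has a unique admissible solution $u^F$ for every $F$, stabilizing or not, and that the two notions coincide.

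The Bellman equation for a function $f(x,p)$ is $-\mathcal Lf=\mathcal H(x,p,\nabla f)$. Here, with $z_j=G_jx_j$, $\hat z=\sum_jp_jz_j$, and $\nabla_j$ the gradient in $x_j$,
\begin{align*}
\mathcal Lf&=\frac12\sum_{j,k}p_jp_k\inner{z_j-\hat z}{z_k-\hat z}\frac{\partial^2f}{\partial p_j\partial p_k},\\
\mathcal H(x,p,\nabla f)&=\sum_j\Bigl(\frac12p_j|C_jx_j|^2+\inner{\nabla_jf}{A_jx_j}\Bigr)-\frac12\Bigl|\sum_jB_j^*\nabla_jf\Bigr|^2 .
\end{align*}
A \emph{supersolution} satisfies $-\mathcal Lf\ge\mathcal H(x,p,\nabla f)$ everywhere. \emph{Certainty equivalence} means that
\[
V_{ce}(x,p)=\frac12\sum_jp_j\inner{K_jx_j}{x_j}+H(p)
\]
is a solution. Where some $p_j$ vanishes, $\mathcal LV_{ce}$ is defined by continuity.

The results on $V_{ce}$ (\S\ref{explicit}) concern feedbacks with
\begin{equation}\label{match}
FG_j=L_j,\qquad j=1,\dots,N.
\end{equation}
For such an $F$ we prove that every admissible control satisfies
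\begin{equation}\label{master}
J_H(x,p,u)=V_{ce}(x,p)+\tfrac12E\|u+F\hat z\|^2-\tfrac12E\bigl(\|\tilde z\|^2-\|F\tilde z\|^2\bigr),
\end{equation}
the last expectation being finite. If $|F|\le1$, it follows that $u^F$ costs at most $V_{ce}$. If $F$ is isometric on $Z$, the last term vanishes and $u^F$ is the unique optimal control.

\section{The LQ Regulator}

This section is deterministic, and we drop the index $j$. We use two textbook facts about a minimal triple \cite{S}. Equation \eqref{riccati} has a unique positive definite solution, and for it $A-BL$ is stable. By observability, there is a matrix $D$ for which $A-DC$ is stable.

\begin{lemma}\label{young}
Suppose $|e^{tM}|\le\kappa e^{-\mu t}$ for $t\ge0$, with $\mu>0$. If $\dot\xi=M\xi+g$ and $\|g\|<\infty$, then $\xi(t)\to0$ and
\[
\|\xi\|\le\kappa\bigl(|\xi(0)|/\sqrt{2\mu}+\|g\|/\mu\bigr).
\]
\end{lemma}

\begin{proof}
Variation of constants and Young's inequality give the bound. Then $\xi$ and $\dot\xi$ are in $L^2$, so $|\xi|^2$ and its derivative are integrable, which forces $\xi(t)\to0$.
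\end{proof}

\begin{lemma}\label{square}
If $u$ is locally square integrable and $\dot\xi=A\xi+Bu$, then, in $[0,\infty]$,
\[
\|C\xi\|^2+\|u\|^2=\inner{K\xi(0)}{\xi(0)}+\|u+L\xi\|^2 .
\]
\end{lemma}

\begin{proof}
Differentiating $\inner{K\xi}{\xi}$ and using \eqref{riccati} gives
\[
\int_0^T\bigl(|C\xi|^2+|u|^2\bigr)dt+\inner{K\xi(T)}{\xi(T)}
=\inner{K\xi(0)}{\xi(0)}+\int_0^T|u+L\xi|^2dt .
\]
Let $T\to\infty$. If the first integral diverges, so does the second, because $K\ge0$. If it converges, Lemma \ref{young} applied to $\dot\xi=(A-DC)\xi+(DC\xi+Bu)$ shows that $\xi(T)\to0$.
\end{proof}

\section{Likelihoods}\label{likelihoods}

Fix $(x,p)$ and a control. For each path with $r(t)<\infty$, define
\begin{equation}\label{ell}
\ell_j(t)=\exp\bigl(\inner{z_j(t)}{y(t)}-a_j(t)\bigr),\qquad
a_j(t)=\int_0^t\Bigl(\inner{\dot z_j}{y}+\frac12|z_j|^2\Bigr)ds ,
\end{equation}
and put $\ell_j(t)=0$ when $r(t)=\infty$. This is a $\Y_t$ measurable function, defined without reference to any measure. Under statistics $P$ we have $dy=z\,dt+dw$, and integration by parts gives, almost surely,
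\begin{equation}\label{ito}
\log\ell_j(t)=\int_0^t\inner{z_j}{dy}-\frac12\int_0^t|z_j|^2ds .
\end{equation}
Stochastic integrals and stopping times refer to the usual augmentation of $\B_t$, for which $w$ is still a Wiener process.

We need Girsanov's theorem in its simplest form \cite[\S3.5]{KS}. If $b$ is bounded, progressively measurable, and zero after time $T$, then $\exp\bigl(-\int_0^T\inner{b}{dw}-\frac12\int_0^T|b|^2ds\bigr)$ is the density of a probability measure that agrees with $P$ on $\B_0$. Under this measure, $w(t)+\int_0^tb\,ds$ is a Wiener process for the same filtration.

Let $Q$ be the product of $p$ and Wiener measure on $\Omega$.

\begin{theorem}\label{density}
If $u$ is admissible with statistics $P$, then $dP=\ell_\theta(T)\,dQ$ on $\B_T$ for every $T$. In particular, $P$ is unique.
\end{theorem}

\begin{proof}
Fix $n\ge1$ and let $\tau=T\wedge\inf\{t:r(t)\ge n\}$. By variation of constants and the Cauchy--Schwarz inequality, $|z|$ is bounded on $[0,\tau]$ by a nonrandom constant. Apply Girsanov's theorem with $b=z1_{[0,\tau]}$. By \eqref{ito}, the new measure is $dP'=dP/\ell_\theta(\tau)$. Under $P'$,
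\[
y'(t)=w(t)+\int_0^{t\wedge\tau}z\,ds
\]
is a Wiener process independent of $\B_0$, so $(\theta,y')$ has law $Q$. Also $y'=y$ on $[0,\tau]$.

For $S\in\B_T$, consider the $\B_T$ measurable function $\Phi=\ell_\theta(T)1_{S\cap\{r(T)<n\}}$ on $\Omega$. We claim that $\Phi(\theta,y)=\Phi(\theta,y')$ almost surely. If $\tau=T$, the two paths agree on $[0,T]$. If $\tau<T$, then $r$ reaches $n$ at time $\tau$ along $y$, hence along $y'$ as well, and both sides are zero. Since $\tau=T$ on $\{r(T)<n\}$, it follows that
\[
P(S\cap\{r(T)<n\})=E^{P'}\Phi(\theta,y)=E^{P'}\Phi(\theta,y')=E^Q\Phi .
\]
Monotone convergence in $n$ finishes the proof.
\end{proof}

\section{Filtering and Entropy}

Let $u$ be admissible, and put $\Lambda(t)=\sum_jp_j\ell_j(t)$. For $S\in\Y_t$, Theorem \ref{density} gives $P(S\cap\{\theta=j\})=E^Q(p_j\ell_j(t)1_S)$. Summing over $j$ shows that $dP=\Lambda(t)\,dQ$ on $\Y_t$. Hence Bayes' rule holds:
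\begin{equation}\label{bayes}
p_j(t)=p_j\ell_j(t)/\Lambda(t).
\end{equation}
We always use this continuous version of $p(t)$.

\begin{theorem}\label{entropy}
For every admissible control, $\frac12E\|\tilde z\|^2=H(p)-EH(p(\infty))$.
\end{theorem}

\begin{proof}
By \eqref{ito} and It\^o's formula, $d\ell_j=\ell_j\inner{z_j}{dy}$. Thus $d\Lambda=\Lambda\inner{\hat z}{dy}$, and $\log\Lambda$ is given by \eqref{ito} with $\hat z$ in place of $z_j$. Subtract this from $\log\ell_\theta$ and substitute $dy=z\,dt+dw$ to get
\begin{equation}\label{point}
\log p_\theta(t)-\log p_\theta=\int_0^t\inner{\tilde z}{dw}+\frac12\int_0^t|\tilde z|^2ds .
\end{equation}
The left side is at most $-\log p_\theta$, whose mean is $H(p)$. At the time $n\wedge\inf\{t:\int_0^t|\tilde z|^2ds\ge n\}$ the stochastic integral has mean zero. Taking expectations at that time and letting $n\to\infty$ gives $\frac12E\|\tilde z\|^2\le H(p)$.

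The stochastic integral therefore has mean zero at every fixed $t$. Conditioning on $\Y_t$ gives $E\log p_\theta(t)=-EH(p(t))$. Now take expectations in \eqref{point} and let $t\to\infty$, using that $H$ is bounded and continuous.
\end{proof}

\section{Stabilizability}\label{stab}

\begin{theorem}\label{loop}
For every $F$ and every $(x,p)$, exactly one admissible control $u^F$ satisfies \eqref{feedback}.
\end{theorem}

\begin{proof}
By \eqref{ell} and \eqref{bayes}, the closed loop is the system
\begin{equation}\label{ode}
\begin{gathered}
\dot x_j=A_jx_j+B_ju,\qquad
\dot a_j=\inner{G_j(A_jx_j+B_ju)}{y}+\tfrac12|G_jx_j|^2,\\
u=-F\,\frac{\sum_kp_k\exp(\inner{G_kx_k}{y}-a_k)\,G_kx_k}{\sum_kp_k\exp(\inner{G_kx_k}{y}-a_k)}
\end{gathered}
\end{equation}
for the unknowns $x_j(t),a_j(t)$, with the given initial states and $a_j(0)=0$.

\emph{The control.} Fix a continuous path $y$. Then \eqref{ode} is an ordinary differential equation whose right side is a smooth function of the unknowns and of $y(t)$, so it has a unique maximal solution. Since
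\begin{equation}\label{growth}
|u(t)|\le|F|\max_k|G_kx_k(t)|,
\end{equation}
Gronwall's inequality bounds the $x_j(t)$ on bounded intervals. This in turn bounds the $\dot a_j(t)$, so the solution is global. On $[0,t]$ it depends only on the restriction of $y$ to $[0,t]$, and does so continuously in the uniform norm. The last line of \eqref{ode} thus defines a continuous $\Y_t$ adapted process $u^F$, which is a control with $r(t)<\infty$ everywhere.

\emph{The statistics.} Given $(\theta,\beta)\in\Omega$, add to \eqref{ode} the equation $\dot m=G_\theta x_\theta$ with $m(0)=0$, and replace $y$ by $m+\beta$. The bound \eqref{growth} is unchanged. So this system too has a unique global solution, whose restriction to $[0,t]$ is a continuous function of $\theta$ and the restriction of $\beta$ to $[0,t]$. Let $\Psi(\theta,\beta)=(\theta,m+\beta)$, and let $P$ be the image of $Q$ under $\Psi$.

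The components $x_j,a_j$ of this solution solve \eqref{ode} for the path $m+\beta$. Hence the process $w$ attached to $u^F$ satisfies $w\circ\Psi=\beta$, and $(\theta,w)$ has law $Q$ under $P$. Because $\Psi^{-1}\B_t\subset\B_t$, the increments of $w$ after time $t$ are independent of $\B_t$ under $P$. Thus $u^F$ is admissible, and by \eqref{bayes} it satisfies \eqref{feedback}.

\emph{Uniqueness.} Let $u$ be admissible with statistics $P'$, and suppose \eqref{feedback} holds $dt\times P'$ almost everywhere. For $P'$ almost every path, its processes $x_j,a_j$ solve \eqref{ode} in integrated form, so they coincide with those of $u^F$. Hence $u=u^F$ almost everywhere, and $P'$ is also statistics for $u^F$. Theorem \ref{density} gives $P'=P$.
\end{proof}

With the closed loop in hand, the convolution estimate of \cite{H} can be applied directly on $[0,\infty)$.

\begin{theorem}\label{stabilize}
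The system is adaptively stabilizable with feedback $F$ if and only if it is uniformly stabilizable with feedback $F$. In that case, choose $\kappa,\mu>0$ with $|e^{t\bar A_j}|\le\kappa e^{-\mu t}$ and $|B_j|,|C_j|,|G_j|,|F|\le1/\mu$ for all $j$ and $t\ge0$. Then
\begin{equation}\label{bound}
J(x,p,u^F)\le J_H(x,p,u^F)\le c\Bigl(\frac12\sum_jp_j|x_j|^2+H(p)\Bigr),
\end{equation}
where $c$ depends only on $\kappa$ and $\mu$.
\end{theorem}

\begin{proof}
Since $u^F=-FG_\theta\xi+F\tilde z$, the true state satisfies
\[
\dot\xi=\bar A_\theta\xi+B_\theta F\tilde z .
\]
When $p_j=1$ we have $\tilde z=0$ and $\xi(t)=e^{t\bar A_j}x_j$. As $x_j$ is arbitrary, adaptive stabilizability makes each $\bar A_j$ stable.

Conversely, let all the $\bar A_j$ be stable. By Theorem \ref{entropy}, $\|\tilde z\|<\infty$ almost surely. Lemma \ref{young} then gives $\xi(t)\to0$, so $u^F$ is stabilizing, and it is unique by Theorem \ref{loop}. Moreover,
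\[
\|\xi\|\le\kappa\Bigl(\frac{|\xi(0)|}{\sqrt{2\mu}}+\frac{\|\tilde z\|}{\mu^3}\Bigr),\qquad
\|C_\theta\xi\|\le\frac{\|\xi\|}{\mu},\qquad
\|u^F\|\le\frac{\|\xi\|}{\mu^2}+\frac{\|\tilde z\|}{\mu}.
\]
Square and take expectations. Since $E|\xi(0)|^2=\sum_jp_j|x_j|^2$ and $\frac12E\|\tilde z\|^2+EH(p(\infty))=H(p)$, we obtain \eqref{bound}.
\end{proof}

If $(\bar A_j+\bar A_j^*)/2\le-\mu$ for all $j$, one may take $\kappa=1$, and \eqref{bound} becomes the bound (2.18) of \cite{H}.

\section{Explicit Solutions}\label{explicit}

\begin{lemma}\label{identity}
If $F$ satisfies \eqref{match}, then the system is adaptively stabilizable with feedback $F$, and \eqref{master} holds for every admissible control.
\end{lemma}

\begin{proof}
Each $\bar A_j=A_j-B_jL_j$ is stable, so the first claim follows from Theorem \ref{stabilize}. For the second, note that $L_\theta\xi=Fz$. Applying Lemma \ref{square} to each path gives
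\[
J(x,p,u)=\frac12\sum_jp_j\inner{K_jx_j}{x_j}+\frac12E\|u+Fz\|^2 .
\]
At each time $t$ we have $\sum_jp_j(t)(z_j-\hat z)=0$, and so
\[
\sum_jp_j(t)|u+Fz_j|^2=|u+F\hat z|^2+\sum_jp_j(t)|F(z_j-\hat z)|^2 .
\]
The two sums are the conditional expectations of $|u+Fz|^2$ and $|F\tilde z|^2$ given $\Y_t$. All terms are nonnegative, so integration gives
\[
E\|u+Fz\|^2=E\|u+F\hat z\|^2+E\|F\tilde z\|^2 .
\]
It remains to add $EH(p(\infty))=H(p)-\frac12E\|\tilde z\|^2$ to $J$. Theorem \ref{entropy} also shows that $E\|\tilde z\|^2$ and $E\|F\tilde z\|^2$ are finite.
\end{proof}

We now insert $V_{ce}$ into the Bellman equation. Its derivatives are $\nabla_jV_{ce}=p_jK_jx_j$ and $\partial^2V_{ce}/\partial p_j\partial p_k=-\delta_{jk}/p_j$. With \eqref{riccati}, these give
\[
-\mathcal LV_{ce}=\frac12\sum_jp_j|z_j-\hat z|^2,\qquad
\mathcal H(x,p,\nabla V_{ce})=\frac12\sum_jp_j|L_jx_j|^2-\frac12\Bigl|\sum_jp_jL_jx_j\Bigr|^2 .
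\]
Each is half a variance. The variance of vectors $v_j$ under $p$ equals $\sum_{j<k}p_jp_k|v_j-v_k|^2$, so
\begin{equation}\label{residual}
-\mathcal LV_{ce}-\mathcal H(x,p,\nabla V_{ce})
=\frac12\sum_{j<k}p_jp_k\bigl(|G_jx_j-G_kx_k|^2-|L_jx_j-L_kx_k|^2\bigr).
\end{equation}
Taking $p_j=p_k=\frac12$ isolates one term. Hence $V_{ce}$ is a supersolution if and only if
\begin{equation}\label{pair}
|L_jx_j-L_kx_k|\le|G_jx_j-G_kx_k|\qquad\text{for all }j\ne k\text{ and all }x_j,x_k,
\end{equation}
and a solution if and only if \eqref{pair} always holds with equality.

\begin{theorem}\label{super}
Suppose $F$ satisfies \eqref{match} and $|F|\le1$. Then $V_{ce}$ is a supersolution, the system is adaptively stabilizable with feedback $F$, and, for all $(x,p)$,
\begin{equation}\label{sandwich}
V(x,p)\le J_H(x,p,u^F)\le V_{ce}(x,p).
\end{equation}
Conversely, if $V_{ce}$ is a supersolution, $N\ge2$, and the signal is faithful, then such an $F$ exists.
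\end{theorem}

\begin{proof}
The hypotheses on $F$ give \eqref{pair} at once. Lemma \ref{identity} gives stabilizability, and \eqref{master} with $u=u^F$ gives \eqref{sandwich}.

For the converse we argue as in \cite[Lemma 7.2]{H}. Say $G_1$ is onto. By \eqref{pair} with $x_2=0$, we have $|L_1x_1|\le|G_1x_1|$. So $F(G_1x_1)=L_1x_1$ defines a linear map on $\R^o$ with $|F|\le1$. Given $k\ne1$ and $x_k$, pick $x_1$ with $G_1x_1=G_kx_k$. Then \eqref{pair} forces $L_kx_k=L_1x_1=FG_kx_k$.
\end{proof}

Inequality \eqref{sandwich} is (2.19) of \cite{H}, where $p(t)$ is printed for $p(\infty)$.

\begin{theorem}\label{main}
Suppose $F$ satisfies \eqref{match} and $|Fv|=|v|$ for all $v\in Z$. Then certainty equivalence holds, the system is adaptively stabilizable with feedback $F$, and, for all $(x,p)$, the control $u^F$ is the unique optimal control, with
\[
V(x,p)=J_H(x,p,u^F)=V_{ce}(x,p).
\]
Conversely, if certainty equivalence holds and $N\ge2$, then \eqref{match} is satisfied by a partial isometry with initial space $Z$, that is, a map isometric on $Z$ and zero on $Z^\perp$.
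\end{theorem}

\begin{proof}
The hypotheses on $F$ give equality in \eqref{pair}, and Lemma \ref{identity} gives stabilizability. As $\tilde z$ takes its values in $Z$, identity \eqref{master} reads
\[
J_H(x,p,u)=V_{ce}(x,p)+\tfrac12E\|u+F\hat z\|^2 .
\]
By Theorem \ref{loop}, the last term vanishes for $u^F$ and for no other admissible control.

Conversely, suppose \eqref{pair} always holds with equality. Setting $x_k=0$ gives $|L_jx_j|=|G_jx_j|$. Expanding the squares then gives $\inner{L_jx_j}{L_kx_k}=\inner{G_jx_j}{G_kx_k}$ for $j\ne k$. Therefore $|\sum_jL_jx_j|=|\sum_jG_jx_j|$ for all $x$, and
\[
F\Bigl(\sum_jG_jx_j\Bigr)=\sum_jL_jx_j
\]
is a well defined linear isometry on $Z$ satisfying \eqref{match}. Extend it by zero on $Z^\perp$.
\end{proof}

An arbitrary partial isometry, as allowed in \cite[Theorem 7.4]{H}, is not enough. Take $N=2$ and scalar systems with $A_j=0$ and $B_j=C_j=1$, so that $K_j=L_j=1$. Let $G_jx_j=(x_j,x_j)\in\R^2$ and $F(v_1,v_2)=v_1$. This $F$ is a partial isometry satisfying \eqref{match}. Yet \eqref{residual} equals $\frac12p_1p_2(x_1-x_2)^2$, so certainty equivalence fails.

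The correction loses no valid case. Condition \eqref{match} determines $F$ on $Z$. So for $N\ge2$, the converse in Theorem \ref{main} shows that under certainty equivalence every $F$ satisfying \eqref{match} is isometric on $Z$. For $N=1$ the sum in \eqref{residual} is empty and $\tilde z=0$, so the first half of the theorem holds, with the same proof, for every $F$ satisfying \eqref{match}.

\begin{thebibliography}{99}

\bibitem{C}
J.M.C. Clark, \emph{The design of robust approximations to the stochastic differential equations of nonlinear filtering}, in \emph{Communication Systems and Random Process Theory}, Sijthoff and Noordhoff, 1978, pp. 721--734.

\bibitem{D}
T.E. Duncan, \emph{On the calculation of mutual information}, SIAM J. Appl. Math. 19 (1970), pp. 215--220.

\bibitem{F}
A.A. Fel'dbaum, \emph{Optimal Control Systems}, Academic Press, 1965.

\bibitem{FP}
W.H. Fleming and E. Pardoux, \emph{Optimal control for partially observed diffusions}, SIAM J. Control Optim. 20 (1982), pp. 261--285.

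\bibitem{GL}
T.T. Georgiou and A. Lindquist, \emph{The separation principle in stochastic control, redux}, IEEE Trans. Automat. Control 58 (2013), pp. 2481--2494, arXiv:1103.3005.

\bibitem{H84}
O. Hijab, \emph{Entropy and dual control}, in \emph{Proc. 23rd IEEE Conference on Decision and Control}, 1984.

\bibitem{H87}
O. Hijab, \emph{Stabilization of Control Systems}, Springer, 1987.

\bibitem{H}
O. Hijab, \emph{The adaptive LQ regulator}, preprint (2019), arXiv:1901.04574.

\bibitem{KZZ}
T.T. Kadota, M. Zakai, and J. Ziv, \emph{Mutual information of the white Gaussian channel with and without feedback}, IEEE Trans. Inform. Theory 17 (1971), pp. 368--371.

\bibitem{KZ}
T. Kailath and M. Zakai, \emph{Absolute continuity and Radon--Nikodym derivatives for certain measures relative to Wiener measure}, Ann. Math. Statist. 42 (1971), pp. 130--140.

\bibitem{KS}
I. Karatzas and S.E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

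\bibitem{KV}
P.R. Kumar and P. Varaiya, \emph{Stochastic Systems: Estimation, Identification, and Adaptive Control}, SIAM, 2016.

\bibitem{S}
E.D. Sontag, \emph{Mathematical Control Theory}, 2nd ed., Springer, 1998.

\bibitem{VW}
K. Venkat and T. Weissman, \emph{Pointwise relations between information and estimation in Gaussian noise}, IEEE Trans. Inform. Theory 58 (2012), pp. 6264--6281, arXiv:1110.6654.

\end{thebibliography}

\end{document}
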